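# Time varying regression with hidden nonlinear dynamics: the mixing time enters the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression whose coefficients follow an unknown nonlinear dynamical system, such as a recurrent network, and are seen through one random linear measurement per step. We show that contractive systems built from known local features can be identified at the rate $T^{-1/2}$, with no initial guess, and with sample size and running time polynomial in the dimension $d$. We also determine the degree of this polynomial up to logarithmic factors. If the dynamics contract at rate $\gamma$ and the features have covariance at least $\lambda I$, then accuracy $\varepsilon$ takes $d^{\widetilde\Theta(1/(\lambda(1-\gamma)))}/\varepsilon^2$ samples in the worst case. Less stable systems can therefore be exponentially harder to learn, an effect that is absent when the dynamics are linear or the states are observed.

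## 1 Introduction

Jadbabaie, Mania, Shah, and Sra [1] considered regression coefficients that drift according to a stable linear system. Their covariance method (CM) recovers that system from two least squares fits. They asked what can be done for nonlinear dynamics. They also asked whether less stable systems are easier to learn, as they are when the states of a linear system are observed [2]. We take up the first question, and find that in the nonlinear setting the second has a strongly negative answer.

We observe $\{(x_t,y_t)\}_{t=0}^{T-1}$ generated by

$$
\beta_{t+1}=A_\star\phi(\beta_t)+b_\star+w_t,\qquad y_t=x_t^\top\beta_t+\epsilon_t. \tag{1}
$$

The states $\beta_t\in\mathbb R^d$ are hidden and there is no control input. The feature map $\phi:\mathbb R^d\to\mathbb R^n$ is known, and each feature is an arbitrary Lipschitz function of a few coordinates. The dense matrix $A_\star$, the offset $b_\star$, and the noise covariances are unknown. Taking $\phi(\beta)=\beta$ gives the model of [1]. Taking $\phi(\beta)=(\beta,\sigma(\beta))$ gives a recurrent network with a linear term and any Lipschitz activation $\sigma$, such as ReLU or tanh.

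**Main result (informal).** *Suppose the dynamics contract at rate $\gamma$ and $\operatorname{Cov}(\phi(\beta_t))\succeq\lambda I$. Let*

$$
H=\frac1{\lambda(1-\gamma)}.
$$

*A method that needs no initialization and runs in time polynomial in $T$ achieves, with probability $1-\delta$,*

$$
\|\widehat A-A_\star\|_F\le\sqrt{\frac{(dH)^{O(H\log H)}\log(2/\delta)}{T}}.
$$

*Conversely, in high dimension every estimator has error of order at least $\min\{1,\sqrt{d^{cH/\log H}/T}\}$ on some such system.*

For fixed $H$ the problem is thus solvable with $\operatorname{poly}(d)/\varepsilon^2$ samples. The mixing time $1/(1-\gamma)$ appears in the exponent, and no amount of computation removes it.

Section 2 gives the method and the formal statements. Section 3 proves the inequality on which the analysis rests. Sections 4 and 5 compare our results with the fully observed case and with Expectation-Maximization. The remaining proofs are in the appendices.

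### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|X\|_j=(\mathbb E\|X\|^j)^{1/j}$. The norm of a tuple of matrices is the sum of their norms. For a multi-index $\alpha$, $\mathrm{He}_\alpha$ is the corresponding product of monic Hermite polynomials. Positive constants $c,C$ depend only on the parameter $\kappa$ introduced below, and their values vary between occurrences.

### 1.2 Why is the nonlinear problem harder?

**Only polynomials are easy to measure.** CM works because the normal equations for $A_\star$ involve only second moments of the state. For (1) they involve expectations of non-polynomial functions. A moment of degree $k$ has an unbiased estimate, but its variance is of order $d^k$.

**Approximation leaves a bias.** One can replace the nonlinear functions by polynomials. Reducing the resulting bias bound to $\varepsilon$ takes degree at least of order $\log(1/\varepsilon)$. This gives a quasi-polynomial sample size and loses the rate $T^{-1/2}$.

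**Simulation needs identifiability.** One can instead search for parameters whose simulated moments match the data. The search is nonconvex, and it is not evident that moments of any dimension-free degree determine $A_\star$.

We combine the last two ideas. A polynomial of fixed degree leaves a bias, but the bias depends very weakly on the parameters. Simulating a rough estimate therefore predicts the bias well enough to halve the error, and this step can be repeated.

## 2 The corrected covariance method (CCM)

**Assumptions.** Fix $\kappa\ge3$, $\gamma\in[1/2,1)$ and $\lambda\in(0,1/2]$.

- **(A1)** Each feature $\phi_a$ is 1-Lipschitz, vanishes at zero, and depends only on a known set $I_a$ of at most $\kappa$ coordinates. Each coordinate lies in at most $\kappa$ of these sets.
- **(A2)** The variables $x_t\sim\mathcal N(0,I)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$ are all independent. Moreover $I\preceq\Sigma_w\preceq\kappa I$, $\sigma_\epsilon\le\kappa$ and $\|A_\star\|\le\kappa$.
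- **(A3)** The map $A_\star\phi$ is $\gamma$-Lipschitz in some unknown inner product norm $|\cdot|_\star$ with $\|v\|\le|v|_\star\le\kappa\|v\|$. The process $\beta_t$ is stationary.
- **(A4)** The mean $m_\star=\mathbb E\beta_t$ has entries at most $\kappa$ in magnitude, and $\operatorname{Cov}(\phi(\beta_t))\succeq\lambda I$.

By (A1), $\phi$ is $\sqrt\kappa$-Lipschitz and $n\le\kappa d$. For linear dynamics, the contraction in (A3) holds for some $\kappa$ and $\gamma$ exactly when $A_\star$ is stable. The covariance bound in (A4) is the usual condition for least squares with observed states.

**The method.** Let $p:\mathbb R^d\to\mathbb R^n$ be a polynomial approximation of $\phi$, and put $\psi=(\phi,p)$. Define

$$
M=\operatorname{Cov}(\beta_{t+1},p(\beta_t)),\qquad \Sigma_\infty=\operatorname{Cov}(\beta_t),\qquad S=\operatorname{Cov}(\psi(\beta_t)).
$$

Split $S$ into $n\times n$ blocks. When $S_{12}$ is invertible, (1) gives the Yule–Walker formulas

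$$
A_\star=MS_{12}^{-1},\qquad \Sigma_w=\Sigma_\infty-A_\star S_{11}A_\star^\top. \tag{2}
$$

We abbreviate them as $\theta_\star:=(A_\star,\Sigma_w)=\mathrm{YW}(M,\Sigma_\infty,S)$. Only $S$ is not a polynomial moment.

To handle $S$, split off part of the latest noise and write $\beta_t=U_t+g_t$, where $g_t\sim\mathcal N(0,I/2)$ is independent of $U_t$. We choose polynomials $P(u)$ and $Q(u)$ that approximate the mean and the covariance matrix of $\psi(u+g)$, with $g\sim\mathcal N(0,I/2)$. Appendix A.2 gives formulas for $p,P,Q$, which have degree at most $k\le CH\log H$. For any random vector $U$ independent of $g$, define the remainder $R(U)$ by

$$
\operatorname{Cov}(\psi(U+g))=\operatorname{Cov}(P(U))+\mathbb EQ(U)+R(U). \tag{3}
$$

Let $S^{\rm poly}=\operatorname{Cov}(P(U_t))+\mathbb EQ(U_t)$, so that $S=S^{\rm poly}+R(U_t)$.

*Estimation.* Gaussian integration by parts shows that

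$$
Z_t^\alpha:=\frac{y_t^{|\alpha|}\,\mathrm{He}_\alpha(x_t)}{|\alpha|!}\qquad\text{satisfies}\qquad \mathbb E[Z_t^\alpha\mid\beta_t,\epsilon_t]=\beta_t^\alpha. \tag{4}
$$

Also, every polynomial $F$ satisfies $\mathbb EF(U_t)=\mathbb EF^\sharp(\beta_t)$, where $F^\sharp(v)=\mathbb EF(v+\mathrm ig)$ is a real polynomial of the same degree. Time averages of the products $Z_t^\alpha Z_{t+1}^{\alpha'}$ therefore give estimates $\widehat m,\widehat M,\widehat\Sigma_\infty,\widehat S^{\rm poly}$.

*Simulation.* For $\theta=(A,\Sigma)$ and $m\in\mathbb R^d$, let $U(\theta,m)$ be the stationary state at time zero of

$$
U_{t+1}=m+A\big(\phi(U_t+g_t)-\mathbb E\phi(U_t+g_t)\big)+(\Sigma-I/2)^{1/2}\xi_t, \tag{5}
$$

where the $\xi_t\sim\mathcal N(0,I)$ and $g_t$ are independent. The centering fixes the mean at $m$. This keeps every simulated coordinate in the range where the polynomials are accurate.

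*Iteration.* Start with $\widehat R_0=0$. For $j=0,\dots,J:=\lceil\log_2(dT)\rceil$, set

$$
\begin{aligned}
\theta_j&=\mathrm{YW}\big(\widehat M,\widehat\Sigma_\infty,\widehat S^{\rm poly}+\widehat R_j\big),\\
\widehat R_{j+1}&=\text{a Monte Carlo estimate of }R(U(\theta_j,\widehat m)).
\end{aligned} \tag{6}
$$

Return $(\widehat A,\widehat\Sigma_w)=\theta_J$ and $\widehat b=\widehat m-\widehat A\widehat v$, where $\widehat v$ is the mean of $\phi(U+g)$ in the last simulation. For high confidence we repeat this on separate blocks of data and take a median, as described in Appendix A.5.

**Theorem 1.** *Assume (A1)–(A4), and let $K=CH\log H$ with $C$ large enough. If $T\ge(dH)^K\log^2(2/\delta)$, then with probability at least $1-\delta$,*

$$
\|\widehat A-A_\star\|_F+\|\widehat b-b_\star\|+\|\widehat\Sigma_w-\Sigma_w\|_F\le\sqrt{\frac{(dH)^K\log(2/\delta)}{T}}.
$$

*CCM is given only the data and $\phi,\kappa,\gamma,\lambda,\delta$. It uses $T^{O(1)}$ arithmetic operations, Gaussian draws and evaluations of $\phi$, with a universal exponent.*

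For recurrent networks the exponent does not depend on $d$. Indeed, let $\phi(\beta)=(\beta,\sigma(\beta))$ with $\sigma$ not affine. Given $U_t$, the covariance of the features consists of positive definite $2\times2$ blocks, each a continuous function of one coordinate of $U_t$. By Lemma 2 these coordinates have second moments at most $C/(1-\gamma)$. Hence $\lambda$ can be chosen to depend only on $\sigma,\kappa,\gamma$.

The next theorem shows that the exponent is nearly optimal.

**Theorem 2.** *There are universal constants $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $\gamma\in[1/2,1)$, $d\ge H^{10}$ and $T\ge1$. There are two systems with the same features that satisfy (A1)–(A4) with $\kappa=3$, $\Sigma_w=I$ and $\sigma_\epsilon=0$, such that every estimator has*

$$
\|\widehat A-A_\star\|\ge c\min\Big\{1,\sqrt{d^{cH/\log H}/T}\Big\}
$$

*with probability at least $1/3$ on one of them. The same statement holds with $e^{cH}$ in place of $d^{cH/\log H}$ when the features are the coordinates together with their sines and cosines, at an amplitude and frequency that depend only on $\lambda$.*

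The last statement shows that exponential dependence on the mixing time occurs even for a fixed set of smooth features. The two theorems together give the sample complexity.

**Corollary 1.** *Let $\lambda\le\lambda_0$, $d\ge H^{10}$ and $\varepsilon\le c$. Let $T_\star$ be the smallest sample size with which $A_\star$ can be estimated to Frobenius error $\varepsilon$ with probability $3/4$, for all features and systems satisfying (A1)–(A4). Then*

$$
\frac{d^{cH/\log H}}{\varepsilon^2}\le T_\star\le\frac{d^{CH\log H}}{\varepsilon^2}.
$$

## 3 A meta-analysis of covariances of local functions

The iteration (6) converges if the remainder changes slowly with the simulated state. The bound on this change must be free of $d$, since any factor $d^c$ would force the degree to grow like $\log d$.

Fix a sequence of independent standard Gaussian variables, and let $L=C_0(1-\gamma)^{-1/2}$ with $C_0\ge\kappa+2$ chosen in Appendix A.1. Call a random vector $U\in\mathbb R^d$ *regular* if $\max_i|\mathbb EU_i|\le L$ and $U$ is a mean-square limit of $L$-Lipschitz functions of finitely many terms of the sequence. Regular vectors form a convex set.

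Gaussian concentration and the Gaussian Poincaré inequality in $L^4$ [3] give

$$
\|U_i\|_j\le CL\sqrt j\quad(j\ge1),\qquad \|f(U)-\mathbb Ef(U)\|_4\le CL\|\nabla f(U)\|_4. \tag{7}
$$

Here $f$ is any continuously differentiable function with polynomially bounded gradient. Both inequalities pass to mean-square limits, because the first supplies uniform integrability.

**Lemma 1.** *Let $F=(F_a)$ and $G=(G_b)$ be finite families of such functions. Suppose each coordinate enters at most $2\kappa$ members of each family. Suppose also that $\|\nabla F_a(U)\|_4\le\alpha_F$ and $\|\nabla G_b(U)\|_4\le\alpha_G$ for all $a,b$ and all regular $U$. Then $\mathcal C(U)=\operatorname{Cov}(F(U),G(U))$ satisfies, for all regular $U,U'$,*

$$
\|\mathcal C(U)\|\le CL^2\alpha_F\alpha_G,\qquad \|\mathcal C(U)-\mathcal C(U')\|_F\le CL\alpha_F\alpha_G\|U-U'\|_2.
$$

*Proof.* Applying Cauchy–Schwarz in each coordinate gives, for any numbers $v_a$,

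$$
\Big\|\sum_av_a\nabla F_a\Big\|^2\le2\kappa\sum_av_a^2\|\nabla F_a\|^2. \tag{8}
$$

Let a tilde denote subtraction of the mean. For deterministic $v$, take the $L^2$ norm of (8) at $U$ and apply (7). This yields

$$
\|v^\top\widetilde F(U)\|_4\le CL\alpha_F\|v\|, \tag{9}
$$

and likewise for $G$. The first claim follows from Cauchy–Schwarz.

For the second, let $D=U'-U$. The vectors $U+sD$ are regular for $s\in[0,1]$. Let $B$ be any matrix, with rows $B_a^\top$. The derivative of $\langle B,\mathcal C(U+sD)\rangle$ in $s$ is

$$
\mathbb E\Big\langle D,\sum_a(B_a^\top\widetilde G)\nabla F_a\Big\rangle
$$

plus the analogous term with $F$ and $G$ exchanged, all evaluated at $U+sD$. By (8), Hölder's inequality and (9), the displayed term is at most

$$
\|D\|_2\Big(2\kappa\sum_a\|B_a^\top\widetilde G\|_4^2\,\|\nabla F_a\|_4^2\Big)^{1/2}\le CL\alpha_F\alpha_G\|B\|_F\|D\|_2.
$$

The other term has the same bound. Integrate in $s$ and maximize over $\|B\|_F=1$. ∎

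We apply the lemma with one family consisting of approximation errors. Some of these errors are typically large, because a polynomial is inaccurate at the most extreme of the $d$ coordinates. The lemma only requires each error to be small on average.

## 4 Nonlinear system identification with known states

With observed states, one regresses $\beta_{t+1}$ on $\phi(\beta_t)$ and an intercept. By the martingale central limit theorem, $\sqrt T(\widehat A-A_\star)$ has a Gaussian limit whose expected squared Frobenius norm is

$$
\operatorname{tr}(\Sigma_w)\operatorname{tr}(S_{11}^{-1})\le\kappa^2d^2/\lambda.
$$

This bound does not involve $\gamma$. With hidden states and linear dynamics, the guarantee of [1] is polynomial in $1/(1-\gamma)$. The behavior in Corollary 1 therefore requires both hidden states and nonlinearity.

The exponent has a simple interpretation. A coordinate of the state can spread over a range of order $(1-\gamma)^{-1/2}$. A Lipschitz feature of variance $\lambda$ can oscillate with wavelength of order $\sqrt\lambda$. Under a Gaussian distribution, a polynomial follows such an oscillation only when its degree is about the squared ratio of these lengths, which is $H$. Each degree costs a factor polynomial in $d$ in the sample size.

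## 5 Expectation-Maximization (EM)

EM also alternates between filling in hidden statistics and solving normal equations. Its E-step takes conditional expectations given all the data. For (1) this is a nonlinear smoothing problem, usually approximated with particles [4], and convergence to the true parameters is not guaranteed.

CCM reads the polynomial part of each statistic directly from the data. It uses the current model only for the remainder, and takes an unconditional expectation, so forward simulation suffices. The true parameters are an exact fixed point of the population iteration for any polynomials that make $S_{12}$ invertible. The degree serves only to make the iteration contract, and so it need not grow with the desired accuracy. Theorem 2 applies to EM as it does to any estimator.

## 6 Related work

The closest work is [1], whose observation model and moment approach we adopt. Other guarantees for hidden linear dynamics cover randomly missing coordinates [5, 6] and bilinear observations [7].

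Finite sample results for nonlinear dynamics mostly assume observed states. They include recurrent and generalized linear models [8–11], models with a known feature map [12], and switched systems [13]. Sedghi and Anandkumar [14] treat recurrent networks with hidden states, using polynomial activations and observed inputs with a known score function. Spectral filtering [15] predicts the outputs of nonlinear systems without identifying their parameters. Maximum likelihood is consistent for broad classes of hidden Markov models [16], but that result supplies neither an efficient algorithm nor a bound in terms of dimension. We know of no earlier polynomial guarantee for (1), or lower bound with the mixing time in the exponent.

Several of our ingredients are established ideas:

- Recovering moments of random regression coefficients goes back to Beran and Hall [17]. Identities such as (4) are used for mixtures of regressions [18], and the imaginary noise in $F^\sharp$ comes from measurement error models [19].
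- Estimating a functional through a polynomial approximation follows [20, 21].
- Matching simulated moments is the basis of [22, 23], and Kuk [24] removes bias by iterated simulation. Our contribution is a decomposition for which such an iteration provably contracts, at a degree independent of dimension and accuracy.
- In multireference alignment, the first informative moment determines the exponent of the sample complexity [25]. Our lower bound follows that principle.
- Periodic neurons are known to give hard regression problems [26]. Damian et al. [27] construct link functions whose level sets match many Gaussian moments. Lemma 6 is a quantitative periodic construction of that kind.

## 7 Conclusion and open questions

For a fixed contraction rate and feature conditioning, hidden nonlinear dynamics of the form (1) can be identified at the parametric rate in polynomial time. In the worst case the degree of the polynomial is $1/(\lambda(1-\gamma))$, up to logarithmic factors.

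Our method relies on Gaussian process noise and known local features, and its constants are not intended for practical use. The worst-case bound can also be pessimistic for particular features, as the linear case shows. Three questions remain.

- Can the logarithmic gap in the exponent be closed?
- Which activations admit an exponent independent of $\gamma$? Theorem 2 rules this out for sinusoids, but says nothing about ReLU or tanh.
- Does Theorem 1 extend to features that depend on all coordinates?

## Appendix A. Proof of Theorem 1

### A.1 The simulated state

Let $\Theta$ be the set of pairs $\theta=(A,\Sigma)$, with $\Sigma$ symmetric, such that $\|\theta-\theta_\star\|\le(1-\gamma)/(4\kappa^2)$. For these pairs, $A\phi$ contracts $|\cdot|_\star$ at rate $\gamma'=(1+\gamma)/2$, and $\Sigma\succeq\frac34I$.

The Gaussian sequence of Section 3 consists of the entries of $\sqrt2g_t$ and $\xi_t$ for $t<0$. The vector $g$ is always independent of this sequence.

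**Lemma 2.** *Let $C_0$ be large enough. For $\theta\in\Theta$ and $\|m-m_\star\|\le1$, the vector $U(\theta,m)$ exists and is regular. If $U_\star=U(\theta_\star,m_\star)$, then $U_\star+g$ has the law of $\beta_t$, and*

$$
\|U(\theta,m)-U_\star\|_2\le CL^3\big(\|\theta-\theta_\star\|_F+\|m-m_\star\|\big). \tag{10}
$$

*Proof.* Run (5) from $U_{-N}=m$. Every $U_t$ has mean $m$. The expectations in (5) are deterministic, so changing the noise by $\Delta_t$ at each time $t$ changes $U_0$ by at most $C\sum_{j\ge0}\gamma'^j\|\Delta_{-j-1}\|$. By Cauchy–Schwarz, $U_0$ is a $C(1-\gamma)^{-1/2}$-Lipschitz function of the noise. Choose $C_0$ so that this constant is at most $L$. The same argument applies to each $U_t$, and gives $\|U_t-m\|_2\le L\sqrt d$.

Subtracting the mean does not increase $(\mathbb E|\cdot|_\star^2)^{1/2}$. Thus two solutions of (5) with the same noise approach each other at rate $\gamma'$ in this norm. Letting $N\to\infty$ gives a regular limit, which is the unique stationary solution with finite variance that is driven by the past noise.

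The true process is such a solution. Indeed, $b_\star=m_\star-A_\star\mathbb E\phi(\beta_t)$, and we may write $w_t=(\Sigma_w-I/2)^{1/2}\xi_t+g_{t+1}$. This identifies the law of $U_\star+g$. Gaussian concentration then gives $\|S_{11}\|\le CL^2$.

Finally, subtract the stationary recursions for $(\theta,m)$ and $(\theta_\star,m_\star)$. The quantity $\Delta=(\mathbb E|U(\theta,m)-U_\star|_\star^2)^{1/2}$ satisfies

$$
\Delta\le\gamma'\Delta+C\big(\|m-m_\star\|+\|S_{11}\|^{1/2}\|A-A_\star\|_F+\|\Sigma-\Sigma_w\|_F\big).
$$

Here we used that the square root is 1-Lipschitz in Frobenius norm on matrices $\succeq I/4$. Rearranging proves (10). ∎

### A.2 Choosing the polynomials

Set

$$
\Omega^2=C_1(1/\lambda+\log H),\qquad k=\lceil C_2L^2\Omega^2\rceil,
$$

with $C_1,C_2$ large. Then $k\le CH\log H$. The constants in Lemmas 1–4 do not depend on $C_1$.

For each $q\le2\kappa$, fix a real Schwartz function $\chi$ on $\mathbb R^q$ whose Fourier transform equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Put $\chi_\Omega(v)=\Omega^q\chi(\Omega v)$. For a Lipschitz function $F$ of $q$ coordinates, define

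$$
F_\Omega=F*\chi_\Omega,\qquad \mathcal TF=\text{the degree-}k\text{ Taylor polynomial of }F_\Omega\text{ at zero}.
$$

We measure an error function $e$ by

$$
[e]=\sup\big\{\|e(V)\|_4+\|\nabla e(V)\|_4:\ V=U\text{ or }V=U+g,\ U\text{ regular}\big\}.
$$

**Lemma 3.** *Let $\eta=Ce^{-c\Omega^2}$, and let $F$ be a 1-Lipschitz function of at most $2\kappa$ coordinates.*

1. *$F_\Omega$ is $C$-Lipschitz, $|F-F_\Omega|\le C/\Omega$, and $[F_\Omega-\mathcal TF]\le\eta$.*
2. *If $F$ is the convolution of a 1-Lipschitz function with $\mathcal N(0,I/2)$ or $\mathcal N(0,I/4)$, then $[F-F_\Omega]\le\eta$.*

*Proof.* The first two assertions follow from $\int\chi=1$ and $\int(1+\|v\|)|\chi(v)|\,dv\le C$.

Bernstein's inequality says that if a bounded function has spectrum in the ball of radius $\Omega$, then differentiating it in a unit direction multiplies its supremum norm by at most $\Omega$. Applying this to the first derivatives of $F_\Omega$ bounds all directional derivatives of order $j\ge1$ by $C\Omega^{j-1}$.

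The Taylor error and its gradient are therefore at most $C(\Omega\|v\|)^j/j!$, with $j=k+1$ and $j=k$ respectively. Here $v$ contains only the relevant coordinates. By (7), their $L^4$ norms are at most $C(CL\Omega/\sqrt j)^j$. For large $C_2$ this is at most $C2^{-k}$, which proves part 1.

For part 2, write $F=F_0*\mu$ with $\mu$ the Gaussian density. Then $F-F_\Omega=F_0*\nu$, where $\nu=\mu-\mu*\chi_\Omega$ has integral zero. Both this difference and its gradient are bounded by $\int(1+\|v\|)|\nu(v)|\,dv$. By Cauchy–Schwarz and Plancherel, the integral is at most $C$ times the Sobolev norm of order $q+1$ of

$$
\widehat\nu(s)=\widehat\mu(s)\big(1-\widehat\chi(s/\Omega)\big).
$$

This function vanishes for $\|s\|\le\Omega/2$, so that norm is at most $Ce^{-c\Omega^2}$. ∎

Write $\overline F(u)=\mathbb EF(u+g)$. With all operations applied entrywise, define

$$
\psi^\circ=(\phi,\phi_\Omega),\qquad\Gamma^\circ(u)=\operatorname{Cov}(\psi^\circ(u+g)),
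$$

$$
p=\mathcal T\phi,\qquad P=\mathcal T\overline{\psi^\circ},\qquad Q=\mathcal T\Gamma^\circ. \tag{11}
$$

Each component of $\psi$ and $\psi^\circ$ inherits a set $I_a$. The entry $\Gamma^\circ_{ab}$ depends only on $I_a\cup I_b$. It is zero unless these sets meet, in which case we say that $a$ and $b$ *overlap*. Each index overlaps with at most $2\kappa^2$ indices.

Part 2 of Lemma 3 applies to $\Gamma^\circ_{ab}$, up to a constant factor. To see this, represent two independent copies of $g$ as $\zeta\pm\zeta'$ with independent $\zeta,\zeta'\sim\mathcal N(0,I/4)$. Then $\Gamma^\circ_{ab}(u)=\mathbb EF_0(u+\zeta)$, where

$$
F_0(v)=\tfrac12\mathbb E\big[(\psi^\circ_a(v+\zeta')-\psi^\circ_a(v-\zeta'))(\psi^\circ_b(v+\zeta')-\psi^\circ_b(v-\zeta'))\big]
$$

is bounded by $C$ and is $C$-Lipschitz.

The derivative bounds above and $\phi(0)=0$ show that all coefficients in (11) are at most $H^{Ck}$. They are integrals in bounded dimension, which quadrature evaluates to accuracy $H^{-Ck}$ in $H^{C'k}$ operations. Errors of this size change $[\cdot]$ by at most $\eta$. They cause no further bias, since (2) and (3) are exact for the polynomials actually used.

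### A.3 Bounding the remainder

**Lemma 4.** *For regular $U,U'$,*

$$
\|R(U)\|\le CL^2\eta,\qquad\|R(U)-R(U')\|_F\le CL\eta\|U-U'\|_2.
$$

*If $C_1$ is large enough, then also $\|S_{12}^{-1}\|\le2/\lambda$.*

*Proof.* Let $\Gamma(u)=\operatorname{Cov}(\psi(u+g))$, $e=\overline\psi-P$ and $E=\Gamma-Q$. The law of total covariance gives

$$
R(U)=\operatorname{Cov}(e(U),\overline\psi(U))+\operatorname{Cov}(P(U),e(U))+\mathbb EE(U). \tag{12}
$$

Put $h=\psi-\psi^\circ$. Lemma 3 gives $[h_a]\le\eta$ and $[\overline{\psi^\circ_a}-P_a]\le C\eta$. By Jensen's inequality, $\|\nabla e_a(U)\|_4\le C\eta$, while $\nabla P_a(U)$ and $\nabla\overline\psi_a(U)$ have $L^4$ norms at most $C$. Lemma 1 therefore gives both bounds for the first two terms of (12).

For the last term, $E_{ab}=0$ unless $a$ and $b$ overlap, and $[\Gamma^\circ_{ab}-Q_{ab}]\le C\eta$. The difference $\Gamma_{ab}-\Gamma^\circ_{ab}$ is a sum of three covariances over $g$, each containing a component of $h$. Their gradients are given by

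$$
\nabla_u\operatorname{Cov}_g(f_1,f_2)=\operatorname{Cov}_g(\nabla f_1,f_2)+\operatorname{Cov}_g(f_1,\nabla f_2).
$$

For every $u$, both $\psi^\circ_a(u+g)$ and its gradient have standard deviation at most $C$. Cauchy–Schwarz and $[h_a]\le\eta$ now give

$$
\|E_{ab}(U)\|_2+\|\nabla E_{ab}(U)\|_2\le C\eta.
$$

Each row and column of $E$ has boundedly many nonzero entries, so $\|\mathbb EE(U)\|\le C\eta$. Integrating along the segment from $U$ to $U'$ gives

$$
|\mathbb EE_{ab}(U)-\mathbb EE_{ab}(U')|\le C\eta\,\|(U-U')_{I_a\cup I_b}\|_2.
$$

Each coordinate belongs to $I_a\cup I_b$ for boundedly many overlapping pairs. Squaring and summing proves the Frobenius bound.

It remains to bound $S_{12}^{-1}$. Apply the law of total covariance to $(\phi-p)(U_\star+g)$. The expected conditional covariance has boundedly many nonzero entries per row, each at most $(C/\Omega+\eta)^2$. The conditional mean is

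$$
\big(\overline\phi-(\overline\phi)_\Omega\big)+\overline{\phi_\Omega-p}.
$$

By Lemma 3, its components have gradients of $L^4$ norm at most $2\eta$ at every regular vector. Lemma 1 gives

$$
\|\operatorname{Cov}((\phi-p)(\beta_t))\|\le C/\Omega^2+CL^2\eta^2\le\lambda/4.
$$

For a unit vector $v$, let $s^2=v^\top S_{11}v\ge\lambda$. Then $v^\top S_{12}v\ge s^2-s\sqrt\lambda/2\ge\lambda/2$. ∎

### A.4 Sampling and simulation errors

Let $\varepsilon_T=\sqrt{(dH)^{C_3k}/T}$ with $C_3$ large. From now on, $T$ is large enough that $\varepsilon_T\le cH^{-2}$ for a sufficiently small $c$.

**Lemma 5.**

1. *With probability at least $0.95$, each of $\widehat m,\widehat M,\widehat\Sigma_\infty,\widehat S^{\rm poly}$ has Frobenius error at most $\varepsilon_T$.*
2. *Given $\theta\in\Theta$ and $\|m-m_\star\|\le1$, one can compute $R(U(\theta,m))$ and $\mathbb E\phi(U(\theta,m)+g)$ to Frobenius error $\varepsilon_T$ in $T^{O(1)}$ operations, with failure probability at most $1/T$.*

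*Proof of part 1.* Consider a monomial $X_t=\beta_t^\alpha\beta_{t+1}^{\alpha'}$ of degree at most $2k$, and let $Y_t=Z_t^\alpha Z_{t+1}^{\alpha'}$. Given the hidden trajectory, $Y_t$ has mean $X_t$, and terms at least two steps apart are independent. By (7), $\|y_t\|_j\le CL\sqrt d\,j$. Hölder's inequality then gives $\mathbb EY_t^2\le(dH)^{Ck}$. So the time average of $Y_t-X_t$ has mean square at most $(dH)^{Ck}/T$.

To control the average of $X_t$, restart a copy $\beta'$ at time 1 from an independent stationary state, using the same later noise. For $t\ge1$, its monomial $X_t'$ has the law of $X_t$ and is independent of $X_0$. Also $\|\beta_t-\beta_t'\|_2\le CL\sqrt d\,\gamma^{t-1}$. The mean value theorem, Cauchy–Schwarz and (7) give

$$
|\operatorname{Cov}(X_0,X_t)|=|\mathbb E[X_0(X_t-X_t')]|\le(dH)^{Ck}\gamma^t.
$$

Summing over $t$ shows that the average of $Y_t$ estimates $\mathbb EX_t$ with mean squared error at most $(dH)^{Ck}/T$.

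Each required entry is a linear combination of such moments and of products of two of them. The moments, the coefficients and the number of terms are all at most $(dH)^{Ck}$. Chebyshev's inequality and a union bound finish the proof.

*Proof of part 2.* Run (5) from time $-T$, replacing its expectations by vectors $v_t$ computed in order. To obtain $v_t$, average $\phi(U_t+g_t)$ over $T^5$ fresh runs that use the already fixed $v_s$ for $s<t$.

Given those earlier vectors, the state is an $L$-Lipschitz function of the noise. Hence $v_t$ has conditional mean squared error at most $CL^2d/T^5$. All $T$ errors are at most $1/T$, except with probability $CL^2d/T^2$.

Condition on vectors $v_t$ with this property. The resulting state $\check U_0$ solves (5) with additive errors of size at most $C/T$. The contraction in Lemma 2 gives

$$
\|\check U_0-U(\theta,m)\|_2\le CL^2/T+CL\sqrt d\,\gamma'^T\le T^{-1/2}.
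$$

In particular, $\check U_0$ is regular. By Lemma 4 and the Lipschitz property of $\phi$, replacing $U(\theta,m)$ by $\check U_0$ changes both targets by at most $\varepsilon_T/2$.

Finally, estimate the mean of $\phi$ and all expectations in (3) from $T^5$ further runs. The averaged variables have second moments at most $(dH)^{Ck}$, so Chebyshev's inequality completes the proof. ∎

### A.5 Convergence of the iteration

Consider arguments $(M',\Sigma',S')$ that are each within $\lambda/4$ of $(M,\Sigma_\infty,S)$ in operator norm. On this convex set, Lemmas 2 and 4 give $\|S_{12}'^{-1}\|\le4/\lambda$ and $\|S'_{11}\|\le CL^2$. The matrix $A'=M'S_{12}'^{-1}$ has norm at most $C$, because

$$
A'-A_\star=\big((M'-M)-A_\star(S'_{12}-S_{12})\big)S_{12}'^{-1}.
$$

Its differential is $(\mathrm dM'-A'\,\mathrm dS'_{12})S_{12}'^{-1}$. Differentiating the second formula in (2) then shows that $\mathrm{YW}$ is $CH$-Lipschitz on this set, in both the operator and the Frobenius norm.

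Choose $C_1$ so that $\eta\le cH^{-3}$ with $c$ small. Suppose that the estimates in Lemma 5 succeed. If $j=0$, or if $\theta_{j-1}\in\Theta$, then Lemma 4 gives

$$
\|\widehat S^{\rm poly}+\widehat R_j-S\|\le2\varepsilon_T+CL^2\eta\le\lambda/4.
$$

Consequently $\|\theta_j-\theta_\star\|\le CH(\varepsilon_T+L^2\eta)\le(1-\gamma)/(4\kappa^2)$. By induction, every iterate lies in $\Theta$, and every simulation is covered by Lemma 5.

Now combine the Frobenius bound of Lemma 4 with (10):

$$
\begin{aligned}
\|\theta_{j+1}-\theta_\star\|_F
&\le CH\big(\varepsilon_T+\|R(U(\theta_j,\widehat m))-R(U_\star)\|_F\big)\\
&\le CH\varepsilon_T+CHL^4\eta\,\|\theta_j-\theta_\star\|_F\\
&\le CH\varepsilon_T+\tfrac12\|\theta_j-\theta_\star\|_F.
\end{aligned}
$$

Since $\|\theta_0-\theta_\star\|_F\le\sqrt d$, we obtain $\|\theta_J-\theta_\star\|_F\le CH\varepsilon_T$.

By (10), $\|\widehat v-\mathbb E\phi(\beta_t)\|\le CHL^3\varepsilon_T$. Since $\|\mathbb E\phi(\beta_t)\|\le CL\sqrt d$, the error in $\widehat b$ is at most $(dH)^C\varepsilon_T$. The total failure probability is at most $0.05+(J+1)/T\le0.1$.

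To raise the confidence, run the method on $B=\lceil C\log(2/\delta)\rceil$ blocks of length $T'=\lfloor T/(2B)\rfloor$, separated by gaps of the same length. Two Gaussians with covariance $\Sigma_w$ differ in total variation by at most the distance between their means. The coupling in Lemma 5 thus shows that, given the past, the state after a gap is within expected total variation $CL\sqrt d\,\gamma^{T'}$ of stationarity. Summing over gaps, the blocks are jointly within total variation $CBL\sqrt d\,\gamma^{T'}\le\delta/2$ of independent blocks.

By Hoeffding's inequality, more than two thirds of the block estimates are accurate with probability at least $1-\delta$. Return the estimate whose median distance to the block estimates is smallest. By the triangle inequality, its error is at most three times the single-block bound. Enlarging the constant in $K$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

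All constants in this appendix are universal, and $\mu$ is the standard normal density. We use a delay line to produce independent Gaussian variables with variance of order $1/(1-\gamma)$. We then hide the unknown parameter in the phase of an oscillating function of these variables.

### B.1 A phase that low-degree polynomials cannot detect

**Lemma 6.** *Let $\omega$ be large enough and $q=\lfloor c\omega^2/\log\omega\rfloor$. There is a continuous, piecewise continuously differentiable bijection $G:\mathbb R\to\mathbb R$ with $G(0)=0$, $G'\ge1/2$ and $|G(s)-s|\le\omega^{-2}$, such that for $z\sim\mathcal N(0,1)$,*

$$
\mathbb E\big[z^jF(\omega G^{-1}(z))\big]=\mathbb E[z^j]\cdot\frac1{2\pi}\int_0^{2\pi}F \tag{13}
$$

*for all $0\le j\le q$ and all bounded measurable $2\pi$-periodic $F$.*

*Proof.* Put $\Delta=2\pi/\omega$ and $f_j(z)=z^j\mu(z)$. After the substitution $z=G(s)$, it suffices to arrange that

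$$
\sum_{l\in\mathbb Z}f_j(G(s+l\Delta))\,G'(s+l\Delta)=\mathbb E[z^j]/\Delta,\qquad 0<s<\Delta. \tag{14}
$$

For the identity map, the error in (14) is

$$
e_j(s)=\sum_{l\in\mathbb Z}f_j(s+l\Delta)-\mathbb E[z^j]/\Delta.
$$

It has integral zero over $[0,\Delta]$. We cancel it by moving $q+1$ of the points. For $u\in\mathbb R^{q+1}$ and $s\in[0,\Delta]$, define

$$
\Psi_j(s,u)=\sum_{l=0}^q\int_{s+l\Delta}^{s+l\Delta+u_l}f_j(z)\,dz,\qquad V(s)=\partial_u\Psi(s,0).
$$

We claim that, with $\Lambda=\omega^{Cq}$,

$$
\|V^{-1}\|\le\Lambda,\qquad\|\partial_u\Psi-V\|+\|\partial_s\Psi\|\le\Lambda\|u\|,\qquad\|e(s)\|\le\Lambda e^{-\omega^2/2}. \tag{15}
$$

The constant $C$ here uses only $1\le q\le\omega^2$.

For the first bound, $V$ is a Vandermonde matrix with nodes $s+l\Delta$, times the diagonal matrix of the values $\mu(s+l\Delta)$. The coefficients of its Lagrange polynomials are at most $(1/\Delta+q+1)^q$. Also $1/\mu(s+l\Delta)\le e^{Cq}$.

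The second bound follows from $\sup|f_j'|\le(Cq)^q$.

For the third, the Fourier transform satisfies $|\widehat f_j(t)|=|\mathrm{He}_j(t)|e^{-t^2/2}\le(2|t|)^je^{-t^2/2}$ when $|t|\ge\sqrt j$. Poisson summation gives $|e_j(s)|\le\Delta^{-1}\sum_{l\ne0}|\widehat f_j(l\omega)|$, and (15) follows.

Choose the constant in $q$ small enough that $\|e(s)\|\le\Lambda^{-5}$. On the ball $\|u\|\le\Lambda^{-3}$, the map

$$
u\mapsto u-V(s)^{-1}\Big(\Psi(s,u)+\int_0^se\Big)
$$

has Lipschitz constant at most $1/\Lambda$ and moves the origin by at most $\Lambda^{-4}$. It therefore has a unique fixed point $u(s)$ in that ball. By uniqueness, $u(0)=u(\Delta)=0$. By the implicit function theorem, $u$ is continuously differentiable, with

$$
\|u'(s)\|\le2\Lambda(\Lambda^{-5}+\Lambda^{-2})\le1/2.
$$

Set $G(s+l\Delta)=s+l\Delta+u_l(s)$ for $0\le l\le q$, and let $G$ be the identity elsewhere. This function has the stated regularity. Differentiating $\Psi(s,u(s))=-\int_0^se$ gives (14). ∎

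### B.2 The hard systems

Define

$$
r=\Big\lceil\frac1{1-\gamma}\Big\rceil,\qquad\ell^2=\sum_{j=0}^{r-1}\gamma^{2j},\qquad a=2\sqrt\lambda,\qquad\omega=\frac{\ell}{2a}.
$$

Then $r\le H$, $\ell^2\le H$ and $H/40\le\omega^2\le H/16$. For small $\lambda_0$, Lemma 6 applies and gives $cH/\log H\le q\le H-1$.

Let $\vartheta(s)=\omega G^{-1}(s/\ell)$. To every coordinate attach the three features

$$
s,\qquad a(\cos\vartheta(s)-1),\qquad a\sin\vartheta(s).
$$

Since $0\le\vartheta'\le1/a$, they satisfy (A1). For an angle $\alpha$, consider the stationary system with $\Sigma_w=I$ and $\sigma_\epsilon=0$ given by

$$
\begin{aligned}
\beta_{t+1,j+1}&=\gamma\beta_{t,j}+w_{t,j+1}\qquad(1\le j<r),\\
\beta_{t+1,r+1}&=\tfrac a2\cos\big(\vartheta(\beta_{t,r})-\alpha\big)+w_{t,r+1}.
\end{aligned} \tag{16}
$$

All other coordinates are pure noise. This system has the form (1). Its matrix $A_\alpha$ depends on $\alpha$ only through two entries in one row, equal to $\frac12\cos\alpha$ and $\frac12\sin\alpha$. Hence $\|A_\alpha-A_0\|=|\sin(\alpha/2)|$.

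The dynamics are $\gamma$-Lipschitz in the Euclidean norm, $\|A_\alpha\|\le1$, and every coordinate has mean at most one in magnitude. It remains to check the feature covariance.

Given $\beta_t$, the coordinates of $\beta_{t+1}$ are independent Gaussians of unit variance. For such a variable $s$, the covariance of $(s,\cos(s/(2a)),\sin(s/(2a)))$ tends to $\operatorname{diag}(1,\frac12,\frac12)$ as $a\to0$, uniformly in the mean. Moreover, $|\vartheta(s)-s/(2a)|\le1/\omega$. For small $\lambda_0$, the conditional covariance of the features is therefore at least $(a^2/4)I=\lambda I$. So is their unconditional covariance, and (A1)–(A4) hold.

### B.3 Bounding the information in the data

We give the estimator extra information, so that the data split into independent pieces. From the coordinates beyond $r+1$, choose disjoint groups $B_1,\dots,B_r$, each of size $N=\lfloor(d-r-1)/r\rfloor\ge d/(2H)$. Reveal the partial labels

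$$
y_{t,j}=x_{t,j}\beta_{t,j}+\sum_{i\in B_j}x_{t,i}\beta_{t,i},\qquad1\le j\le r.
$$

Also reveal $\beta_{t,r+1}$ and the unused noise coordinates. Together with the covariates, these determine $y_t$.

Follow one value along the delay line. *Packet* $t$ consists of two parts:

- $O$, the partial labels $y_{t+j,j}$ for $1\le j\le r$, with the covariates appearing in them;
- the output $Y=\beta_{t+r+1,r+1}$.

Different packets use disjoint sets of noise variables and covariates, so they are independent and identically distributed. The original data are a function of at most $T+r\le2rT$ packets and of independent variables whose law does not involve $\alpha$.

Within one packet, let $z=\beta_{t+r,r}/\ell\sim\mathcal N(0,1)$. The law of $(z,O)$ does not depend on $\alpha$. Given the covariates, $z$ and the partial labels are jointly Gaussian. Let $\rho^2$ be the variance of $\mathbb E[z\mid O]$ given the covariates.

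Write $x_j$ for the coefficient of the delay-line coordinate in the $j$th partial label. Write $s_j^2\sim\chi_N^2$ for the squared norm of that label's other covariates. The covariance matrix of the partial labels is at least $\operatorname{diag}(s_j^2)$, and the covariance of the $j$th label with $z$ is at most $\ell|x_j|$ in magnitude. Therefore

$$
\rho^2\le\ell^2\sum_{j=1}^r\frac{x_j^2}{s_j^2}.
$$

For an integer $1\le i\le H$, we have $\|x_j^2\|_i\le2i$. We also have $\mathbb Es_j^{-2i}=\prod_{l=1}^i(N-2l)^{-1}\le(2/N)^i$. Independence and Minkowski's inequality give

$$
\|\rho^2\|_i\le\frac{4i\ell^2r}{N}\le\frac{8H^4}{d}\le d^{-1/2}. \tag{17}
$$

Given $O$, the conditional densities of $Y$ at $v$ under the angles $\alpha$ and $0$ differ by $\mathbb E[D_v(z)\mid O]$, where

$$
D_v(z)=\mu\big(v-\tfrac a2\cos(\omega G^{-1}(z)-\alpha)\big)-\mu\big(v-\tfrac a2\cos(\omega G^{-1}(z))\big).
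$$

As a function of the phase $\omega G^{-1}(z)$, this difference has average zero. By (13), $D_v(z)$ is orthogonal to every polynomial in $z$ of degree at most $q$.

Given the covariates, write $\mathbb E[z\mid O]=\rho\xi$ with $\xi$ standard Gaussian. Mehler's identity gives $\mathbb E[\mathrm{He}_j(z)\mid O]=\rho^j\mathrm{He}_j(\xi)$. Expanding $D_v$ in Hermite polynomials and using (17), we find

$$
\mathbb E\big(\mathbb E[D_v(z)\mid O]\big)^2\le\mathbb E\rho^{2q+2}\cdot\sup_zD_v(z)^2\le d^{-(q+1)/2}\sup_zD_v(z)^2. \tag{18}
$$

By the mean value theorem, $|D_v|\le|\alpha|\sup_{|s|\le1}|\mu'(v+s)|$. Both conditional densities are at least $\inf_{|s|\le1}\mu(v+s)$. The chi-squared divergence between the two laws of a packet is thus at most

$$
\alpha^2d^{-(q+1)/2}\int_{\mathbb R}\frac{\sup_{|s|\le1}\mu'(v+s)^2}{\inf_{|s|\le1}\mu(v+s)}\,dv\le C\alpha^2d^{-(q+1)/2}.
$$

### B.4 Completing the proof

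Relative entropy is bounded by the chi-squared divergence, adds over independent packets, and cannot increase when information is discarded. Since $r\le\sqrt d$, the relative entropy between the two laws of the data is at most $CT\alpha^2d^{-q/2}$.

Choose $\alpha=c\min\{1,\sqrt{d^{q/2}/T}\}$. By Pinsker's inequality, the total variation distance is at most $1/3$. Every test between the two systems therefore errs with probability at least $1/3$ on one of them. Applying this to the test that picks the matrix closer to $\widehat A$ shows that

$$
\|\widehat A-A_\star\|\ge\tfrac12\sin(\alpha/2)
$$

with probability at least $1/3$ on one of the systems. This proves the first statement.

For the second statement, take $G$ to be the identity. The features become $s$, $a(\cos(s/(2a))-1)$ and $a\sin(s/(2a))$, and only (18) needs a replacement.

When $\rho^2\le1/2$, the conditional law of $\omega z$ given $O$ is Gaussian with variance at least $\omega^2/2$. Its Fourier series shows that its density modulo $2\pi$ is within $Ce^{-\omega^2/4}$ of uniform. By (17) and Markov's inequality, $\mathbb P(\rho^2>1/2)\le(2d^{-1/2})^{\lfloor H\rfloor}$. Hence the left side of (18) is at most $Ce^{-cH}\sup_zD_v(z)^2$.

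The relative entropy of the data is then at most $CrT\alpha^2e^{-cH}\le CT\alpha^2e^{-cH/2}$, and the same testing argument applies. ∎
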